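# Optimal dynamic data structures for laminar matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for submodular maximization access a matroid through two data structures. One is an incremental independence oracle. The other maintains a maximum-weight basis while weights decrease and elements are frozen. For laminar matroids, Henzinger, Liu, Vondrák and Zheng implement both by a fully dynamic structure with $O(\log n)$ update time, which is optimal if weights can only be compared.

We determine the complexity of all three problems on a word RAM, for every word size $\omega\ge\log n$. The incremental oracle takes constant amortized time. With $k\le n$ weight classes, an exact maximum-weight basis can be maintained under Decrement and Freeze in $O(1+\log k/\log\omega)$ amortized time, and this dependence on $k$ is optimal. In particular, the time is constant for the polylogarithmically many classes used in submodular maximization. The fully dynamic problem has complexity $\Theta(1+\log n/\log\omega)$, and so do both oracles if worst-case bounds are required. All our data structures are deterministic, and all our lower bounds hold in the cell-probe model.

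## 1 Introduction

A laminar matroid describes nested quotas: elements are the leaves of a tree, and each node limits how many elements may be chosen below it. Such constraints arise in scheduling, resource allocation and recommendation. They are awkward to maintain dynamically, because one element may count against linearly many quotas.

Building on Ene and Nguyen [EN19], Henzinger, Liu, Vondrák and Zheng [HLVZ23] base a nearly-linear time algorithm for submodular maximization on two dynamic oracles. The first grows an independent set and tests whether an element can be added. The second maintains a heavy basis under weight decrements and must keep all *frozen* elements in that basis. For laminar matroids they obtain both from a top tree that maintains a maximum-weight basis under insertions and deletions in $O(\log n)$ time. They also note that such a structure can sort, which gives a matching lower bound.

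That lower bound counts comparisons between weights. However, the first oracle has no weights, and the second is used with only $k=O(\varepsilon^{-1}\log(n/\varepsilon))$ weight classes. This suggests the question that we answer here: *what do these oracles really cost, and how does the cost depend on the number of weight classes?*

### 1.1 Our contributions

Let $n$ be the size of the tree, including its elements, and let $\omega$ be the word size. Write
$$\lambda(x)=1+\frac{\log x}{\log \omega}.$$
Thus $\lambda(n)=O(\log n/\log\log n)$, and $\lambda(x)=O(1)$ when $x$ is polylogarithmic in $n$. The table gives the time per operation.

| Problem | [HLVZ23] | Amortized | Worst case |
|---|---|---|---|
| Decrement and Freeze, $4\le k\le n$ classes | $O(\log n)$ | $\Theta(\lambda(k))$ | $\Theta(\lambda(n))$ |
| Incremental independence oracle | $O(\log n)$ | $\Theta(1)$ | $\Theta(\lambda(n))$ |
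| Fully dynamic maximum-weight basis | $O(\log n)$ | $\Theta(\lambda(n))$ | $\Theta(\lambda(n))$ |

**Theorem 1.1.** *For a laminar matroid with weights in $\{1,\dots,k\}$, where $k\le n$, a maximum-weight basis can be maintained under $Q$ Decrement and Freeze operations in total time $O((n+Q)\lambda(k))$, including preprocessing. Each operation changes the basis by at most one exchange.*

**Theorem 1.2.** *Laminar matroids have an incremental independence oracle in which Test takes $O(1)$ time, and the preprocessing and all Insert operations together take $O(n)$ time.*

**Theorem 1.3.** *After $O(n\lambda(n))$ preprocessing time, a maximum-weight basis of a laminar matroid with one-word integer weights can be maintained under insertions and deletions in $O(\lambda(n))$ worst-case time per operation. The two oracles can be implemented within the same worst-case bound.*

For the lower bounds, amortized cost $t$ means that every sequence of $Q$ operations costs at most $t(n+Q)$. Preprocessing is free.

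**Theorem 1.4.** *The following bounds hold in the cell-probe model.*

1. *Maintaining a maximum-weight basis under Decrement with $k\le n$ classes has amortized cost $\Omega(\lambda(k))$.*
2. *Maintaining a basis under insertions and deletions has amortized cost $\Omega(\lambda(n))$, even without weights.*
3. *A deterministic incremental independence oracle has worst-case cost $\Omega(\lambda(n))$. So does a deterministic maximum-weight oracle with four classes.*

*Parts 1 and 2 also hold for the expected cost of Las Vegas data structures.*

For fixed $\varepsilon$, the operations of Theorems 1.1 and 1.2 therefore take constant amortized time in the framework of [HLVZ23]. The overall running time of that framework is still dominated by its value queries.

We briefly discuss related work and the ideas that we borrow.

- The best previous bound we know for each of the three problems on laminar matroids is that of [HLVZ23]. When the quotas form a chain, the incremental problem is unit-time scheduling with deadlines, which the set union algorithm of Gabow and Tarjan [GT85] solves in linear time. The fully dynamic problem on a chain is essentially that of a partially retroactive priority queue [DIL07].
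- For general matroids, dynamic bases have been studied in oracle models [BMNT23, dVG25]. Terao [Ter26] recently gave a submodular maximization algorithm with nearly linearly many queries. These results count queries, while we are concerned with the time to answer them.
- Theorem 1.3 combines the cluster summaries of [HLVZ23] with tree partitions [Fre85], buffered small counters [Die89] and dynamic fusion nodes [PT14]. Decompositions of large degree have been used similarly for path minima [BDR11].
- Sharing slack among buffers, as we do for Theorem 1.2, is familiar from distributed counting [CMY11].
- Our lower bounds use the chronogram method [FS89], in the form developed by Alstrup, Husfeldt and Rauhe [AHR98] for the marked ancestor problem. Lemma 6.1 is a version of their argument. The main new step is to simulate both marking and unmarking with weight decreases alone.

### 1.2 Technical overview

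We first prove Theorem 1.3. Its data structure takes constant time on trees of polylogarithmic size, and $O(\lambda(k))$ time on trees of size $k\log n$. For the two oracles we cut the tree into pieces of these sizes. The difficulty is that an operation in one piece affects all the pieces above it.

**Incremental oracle.** Each piece buffers its insertions and reports them in batches. When a quota comes too close to its limit, we permanently disable the buffers below it. Later insertions there are expensive, but the nearly exhausted quota bounds their number. We charge them to the buffers that were disabled.

**Decrement and Freeze.** Each piece sees the part of the tree below it only through a *price*, and it solves a local problem at that price. The prices certify global optimality. Possible replacement elements are routed in advance, in bulk, to the pieces that block them. When a region runs out of replacements, its price drops and the routing there is recomputed. A piece sees at most $k$ price drops, so pieces of size $k\log n$ pay for all work between pieces.

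**Lower bound.** We let a threshold fall over time, and regard a node as marked if a designated element is heavier than the threshold. A decrement then unmarks the node until a future time of our choice. With $k$ classes, this simulates about $k$ steps of a marked ancestor instance whose update schedule is fixed in advance.

## 2 Preliminaries

**Model.** We use a word RAM with multiplication and word size $\omega\ge\log n$. As in [FW93, PT14], constants that depend only on $\omega$ are available. In the cell-probe model, cells and addresses have $\omega$ bits, and an operation costs one plus the number of cells it accesses.

**Laminar matroids.** The matroid is given by a rooted tree with an integer capacity $C_v\ge0$ at each node $v$. Its elements are leaves of capacity $1$. A set is independent if it has at most $C_v$ elements in the subtree of each node $v$. For an independent set, the *slack* of $v$ is its unused capacity. A node is *tight* if its slack is $0$, and *free* if it has no tight ancestor. A node counts as its own ancestor unless we say "proper".

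We cap all capacities at $n$. We make the tree binary by adding $O(n)$ nodes of capacity $n$.

**Data structure requirements.** The three problems are those of [HLVZ23].

- An *incremental independence oracle* maintains an initially empty set $B$. Test($e$) decides whether $B+e$ is independent, and Insert($e$) adds such an element.
- A *maximum-weight oracle* maintains a maximum-weight basis $B$ and reports its changes. Freeze($e$), for $e\in B$, requires $e$ to stay in $B$. Decrement($e,w$) lowers the weight $w_e$ of an unfrozen element to $w$.
- In the *fully dynamic* problem the internal nodes are fixed, and weighted elements are attached to them and removed. Here $n$ bounds the number of nodes and elements present at any time.

Only the order of the weights matters, so we name $k$ weight classes $1,\dots,k$. In our oracles, Decrement($e,w$) never removes an element other than $e$ from $B$. As observed in [HLVZ23], Freeze then needs no work.

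**Exchange facts.** We use these standard properties of matroids.

**Fact 2.1.** *A basis has maximum weight if and only if no single exchange increases its weight. For such a basis $B$:*

1. *If $e\in B$ is deleted or made lighter, then adding to $B-e$ a heaviest element that keeps it independent, if one exists, gives a maximum-weight basis.*
2. *If $e$ is inserted, then removing from $B+e$ a lightest element of its circuit, if it has one, gives a maximum-weight basis.*
3. *For every $\theta$, the maximum of $\sum_{e\in X}(w_e-\theta)$ over independent sets $X$ is $\sum_{e\in B}\max(w_e-\theta,0)$.*

**Cutting a tree into pieces.** The following partition is in the style of [Fre85].

**Lemma 2.2.** *Given a binary tree with $m$ nodes, a node $p$ and an integer $s\ge1$, one can partition the nodes in $O(m)$ time into at most $6(m/s+2)$ connected pieces of size at most $s$. The set $\{p\}$ is a piece, and each piece has at most one node with a child outside the piece.*

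*Proof.* Working bottom-up, select a node and cut off its subtree whenever the remaining subtree has at least $s$ nodes. This selects at most $m/s$ nodes. Also select $p$ and the root. Then close the selection under lowest common ancestors, which at most doubles it.

The pieces are the selected nodes, as singletons, and the components left after removing them. There are at most two components directly below each selected node. If two edges left a component downwards, their lower ends would be selected nodes whose lowest common ancestor lies in the component, which is impossible. ∎

The *port* of a piece is its node with a child outside, or its top node if there is no such node. The *spine* is the path from the top node to the port. The pieces form a binary tree. Every spine node of a piece $K$ is an ancestor of all nodes in the pieces below $K$. Every other node of $K$ has its whole subtree inside $K$.

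## 3 Fully dynamic maximum-weight basis

### 3.1 Operations on small arrays

Let $b=\max(24,\lfloor\omega^{1/5}\rfloor)$. A *mask* is a subset of $O(b)$ indices. Vectors of $O(b)$ fields with $O(\log b)$ bits each can be packed into $O(1)$ words, with room to compare all pairs of fields at once. The standard techniques of [FW93] then give constant-time fieldwise addition and comparison, the mask of minimum or maximum fields, and the last index of a mask. They also give the Boolean product of a stored $b\times b$ matrix with a mask.

**Lemma 3.1.** *Each of the following structures can be built in time linear in its length and supports its operations in $O(1)$ worst-case time.*

1. *A key array holds at most $2b$ one-word keys. One can change a key, and find a largest or smallest key within a mask.*
2. *A counter array holds at most $b$ integers. One can add $1$ or $-1$ to all entries in a mask, and obtain the minimum and the mask of entries attaining it.*

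*Proof.* (1) A dynamic fusion node [PT14] supports insertion, deletion and rank on $\omega^{O(1)}$ keys in constant time. Store the distinct keys in such a node, and store the rank of each entry in a packed vector. Inserting or deleting a key shifts all larger ranks by one, which is a packed operation. Queries use only the ranks.

(2) Keep a snapshot of the array that is at most $2b$ updates old. With it, keep its minimum $\mu$ and the packed vector of the values $\min(z-\mu,4b+1)$ over its entries $z$. A second packed vector holds the changes since the snapshot.

In the sum of these two vectors, every entry that was not truncated is exact relative to $\mu$, and the minimum is at most $2b$. For a truncated entry, both the stored and the true relative value exceed $2b$. So the sum identifies the minimum and the entries attaining it. Every $b$ updates we start a new snapshot, and we spread its $O(b)$ work over the next $b$ updates. ∎

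### 3.2 The slack tree

Consider a binary tree with capacities and a distinguished node $p$. Each node $v$ has a count $x_v\ge0$ of chosen elements attached to it, and two keys $\mathrm{out}(v)$ and $\mathrm{in}(v)$. The slack of $v$ is $C_v$ minus the sum of the counts in its subtree. We are promised that slacks stay non-negative. A *slack tree* supports these operations:

- Update: change one count by $\pm1$, or change one key.
- LowestTight($v$): return the lowest tight ancestor of $v$, if any.
- MaxFree(): return a free node with the largest out-key, if any.
- SubtreeMin($v$): return a node with the smallest in-key in the subtree of $v$.
- Gap(): return the minimum slack on the path from the root to $p$.

LowestTight also has a *closed variant*, in which the nodes of that path attaining Gap() count as tight.

**Lemma 3.2.** *A slack tree on $m$ nodes, with arbitrary initial counts, can be built in $O(m\lambda(m))$ time. Each operation takes $O(\lambda(m))$ worst-case time.*

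*Proof.* We build a hierarchy of *clusters*. The root cluster is the whole tree, with port $p$. A cluster $K$ with more than one node is split into *parts* by Lemma 2.2, using its port as the distinguished node and $s=\lceil |K|/(\lfloor b/6\rfloor-2)\rceil$. The parts are the clusters of the next level. There are at most $b$ of them, so the hierarchy has depth $O(\lambda(m))$. By induction, only the port of a cluster can have children outside it.

The parts of $K$ form a tree. We number them in preorder and store their ancestor relation as a Boolean matrix. Call a part a *spine part* if it meets the spine of $K$, and a *side part* otherwise. Since the port of $K$ is a part by itself, the spine of $K$ is the union of the spines of its spine parts.

**Slacks.** For $v\in K$, let $\sigma_K(v)$ be the slack of $v$ when counts outside $K$ are ignored. Off the spine this is the true slack. On the spine it exceeds the true slack by an amount that does not depend on $v$. Let $\mathrm{gap}(K)$ be the minimum of $\sigma_K$ on the spine of $K$.

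For a part $J$, let $z_J$ be the minimum of $\sigma_K$ on the spine of $J$. We keep these values in two counter arrays, one for spine parts and one for side parts. The minimum of the first array is $\mathrm{gap}(K)$.

Call a cluster *closed* if its spine contains a tight node, and *open* otherwise. In a closed cluster $K$, the tight spine nodes are exactly those with $\sigma_K(v)=\mathrm{gap}(K)$. The status of $K$ therefore determines the mask of its closed parts in constant time:

- A side part $J$ is closed if and only if $z_J=0$.
- A spine part $J$ is closed if and only if $K$ is closed and $z_J=\mathrm{gap}(K)$.

The root cluster is closed if and only if its gap is $0$. In the closed variant we simply declare it closed.

**Keys.** For each of the two statuses, $K$ stores a node of largest out-key among those that would have no tight ancestor inside $K$ under that status. Both answers depend only on data inside $K$. A singleton stores its node for "open" and nothing for "closed".

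A larger cluster keeps the answers of its parts in a key array. To obtain its own answer for a status, it computes the mask of closed parts and discards every part with a closed proper ancestor. For each remaining part it selects the answer for that part's status, and then it takes the maximum. This takes constant time.

**Implementing Update, MaxFree and Gap.** An update at $v$ affects only the clusters containing $v$, which we process bottom-up. Suppose that $v$ lies in the part $J$ of $K$ and that $x_v$ changes by $\delta$. Then $z_{J'}$ changes by $-\delta$ for each proper ancestor $J'$ of $J$. The value $z_J$ changes as $\mathrm{gap}(J)$ does, by $0$ or $-\delta$. We make these changes, replace the two keys of $J$, and recompute the two answers of $K$. MaxFree and Gap are read from the root cluster.

**Implementing LowestTight.** Compute the statuses of the clusters containing $v$, top-down. If $\{v\}$ is closed, return $v$. Otherwise find the smallest such cluster in which the part containing $v$ has a closed proper ancestor, and take the lowest such ancestor. Descend from it by repeatedly taking the lowest closed spine part, until a single node remains. If there is no such cluster, $v$ is free.

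**Implementing SubtreeMin.** Subtrees are intervals in preorder. Build a balanced tree of degree $b$ over this order, and let each of its nodes keep the minima of its children in a key array. An update or query uses $O(1)$ array operations per level. ∎

### 3.3 Proof of Theorem 1.3

Build a slack tree on the internal nodes. Let $x_v$ be the number of elements of $B$ attached to $v$, and let $\mathrm{in}(v)$ be their smallest weight. Let $\mathrm{out}(v)$ be the largest weight of the other elements attached to $v$. Missing in-keys are $+\infty$ and missing out-keys are $-\infty$. We keep the two sets of weights at each node in the dynamic integer sets of [PT14], which take $O(\lambda(n))$ time per operation. Elements of equal weight share a list.

To insert $e$ at $v$, call LowestTight($v$). If $v$ is free, add $e$ to $B$. Otherwise let $u$ be the returned node. The circuit of $B+e$ consists of $e$ and the elements of $B$ below $u$, so SubtreeMin($u$) lets us find its lightest element.

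To delete or decrement $e\in B$, remove it from $B$, update the keys, and add the element given by MaxFree(), if any. Deleting or decrementing any other element changes only a key. Correctness follows from Fact 2.1. Finally, Test is one call to LowestTight. ∎

## 4 Incremental independence oracle

We first solve the problem that arises between pieces. Consider a binary tree with $m=O(n)$ nodes, each holding an integer $d_K\ge0$. A *request at $K$* decreases $d_J$ by one for every proper ancestor $J$ of $K$. It also decreases $d_K$ by zero or one, as specified in the request. We are promised that no value becomes negative.

**Lemma 4.1.** *One can process $Q$ requests in total time $O(Q+m\log^4n)$, reporting each node as soon as its value is $0$.*

*Proof.* Let $P=\lceil\log^2n\rceil$. Each node is *lazy*, *frontier* or *eager*, and initially all are lazy. All proper ancestors of a lazy or frontier node are lazy. The eager nodes are exactly the proper descendants of frontier nodes.

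Each non-eager node has a buffer holding fewer than $P$ of its own requests. The buffer is stored as two counts. Requests that have left their buffer are *flushed*. Let $\hat d_J$ be the value that $J$ would have if only flushed requests had been made. Let $\nu_J$ be the number of non-eager nodes in the subtree of $J$. Each frontier node also stores its exact value in a counter.

**Invariant 4.2.** *Every lazy node $J$ satisfies $\hat d_J\ge P\nu_J$.*

> **Request at $K$**
>
> 1. If $K$ is eager, flush the request at once and decrement the counter of its frontier ancestor. Otherwise buffer the request, update the counter of $K$ if it is a frontier node, and flush the buffer if it holds $P$ requests.
> 2. While some lazy node $J$ has $\hat d_J<P\nu_J$, *convert* $J$. That is, flush all buffers in its subtree, make $J$ a frontier node with counter $\hat d_J$, and make its proper descendants eager.
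> 3. Report all unreported frontier nodes with counter $0$ and eager nodes with $\hat d=0$.

Steps 2 and 3 are also run at the start. If Step 1 flushes nothing, only the counter of $K$ needs to be checked.

**Correctness.** A lazy node has $d_J\ge\hat d_J-(P-1)\nu_J\ge\nu_J>0$. Frontier nodes have exact counters. An eager node has no buffers in its subtree, so $d_J=\hat d_J$. Hence Step 3 reports exactly the right nodes.

**Running time analysis.** The vectors $\hat d$ and $\hat d-P\nu$ change only by additions along paths. Store them in segment trees over a heavy path decomposition [ST83]. In $O(P)$ time we can then flush, change the state of a node, or find a node for Step 2 or 3. A frontier ancestor is found within the same time by binary search along the path to the root.

A request that causes no flush takes constant time. Full buffers are flushed at most $Q/P$ times, at total cost $O(Q)$.

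Converting $J$ changes the states of all $\nu_J$ non-eager nodes in its subtree and costs $O(P\nu_J)$. A node changes state at most twice, so $\sum\nu_J\le2m$ over all conversions.

It remains to count the requests at eager nodes. When $J$ is converted we have $d_J\le\hat d_J<P\nu_J$. Every later request at a proper descendant of $J$ decreases $d_J$, which never becomes negative. Thus there are at most $\sum P\nu_J\le2Pm$ requests at eager nodes, and they cost $O(mP^2)$ in total. ∎

**Proof of Theorem 1.2.** Cut the tree into $m=O(n/\log^4n)$ pieces of size at most $\lceil\log^4n\rceil$. Build a slack tree on each piece, with the port as its distinguished node, counting only the elements of $B$ in that piece. This takes $O(n)$ time, and every local operation takes $O(1)$ time.

Let $d_K$ be the minimum true slack on the spine of $K$. It equals the local Gap() minus the number of elements of $B$ in pieces below $K$. Inserting an element of $K$ is therefore a request at $K$ in the tree of pieces, and the local Gap() tells us whether $d_K$ decreases. There are at most $n$ insertions, so Lemma 4.1 takes $O(n)$ time.

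When $K$ is reported, flag it as *closed* and flag all pieces below it as *dead*. The traversal stops at pieces that are already dead, so it takes $O(m)$ time overall. An element $e\notin B$ of $K$ can be added if and only if $K$ is not dead and $e$ has no tight ancestor in $K$. The latter condition is one local LowestTight query, in the closed variant if $K$ is closed. ∎

## 5 Maximum-weight oracle with $k$ weight classes

Let $s=k\lceil\log n\rceil$, so that $\lambda(s)=O(\lambda(k))$. If $s>n$, Theorem 1.1 follows from Theorem 1.3. Otherwise cut the tree into $m=O(n/s)$ pieces of size at most $s$. Note that
$$mk\log n=O(n).\tag{1}$$
In this section, "parent" and "ancestor" refer to the tree of pieces. We place a symbol $\top$ above its root.

### 5.1 Prices and local bases

The *local matroid* $\mathcal M_K$ of a piece $K$ has the elements and capacities of $K$, together with $n$ *placeholders* attached to the port. We write $(A,a)$ for a set $A$ of real elements together with $a$ placeholders. Let $y_K(X)$ be the number of elements of $X$ in proper descendants of $K$. Then $X$ is independent if and only if $(X\cap K,y_K(X))$ is independent in $\mathcal M_K$ for every $K$.

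Each piece $K$ has a *price* $\pi_K\in\{0,\dots,k\}$ and a basis $(A_K,a_K)$ of $\mathcal M_K$. It is either *marked* or unmarked. Let $\theta_K$ be the price of its parent, with $\theta_K=0$ at the root. We use the following terms.

- An element $e\in A_K$ is *offered* if $w_e\ge\theta_K$.
- Every offered element of $K$ has a *destination*, which is $\top$ or a proper ancestor $J$ of $K$. In the second case the element *waits* at $J$. The elements with destination $\top$ form $B$.
- The *load* $g_K$ is the number of offered elements in proper descendants of $K$ whose destination is strictly above $K$.
- A *substitute* of $K$ is a real element $y\in K\setminus A_K$ of weight $\pi_K$ such that $a_K\ge1$ and $(A_K+y,a_K-1)$ is independent. To *use* it is to make this exchange.

**Invariant 5.1.** *For every piece $K$:*

(a) *$(A_K,a_K)$ is a maximum-weight basis of $\mathcal M_K$ when placeholders weigh $\pi_K$.*

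(b) *$\pi_K\ge\theta_K$ and $g_K\le a_K$. If $K$ is marked, then $g_K=a_K$. If $K$ is unmarked, then $\pi_K=\theta_K$ and $K$ has no substitute.*

(c) *If an element $e$ of $K$ waits at $J$, then $J$ is marked and $w_e=\theta_K=\pi_J$.*

By (b), prices do not increase towards the root. Together with (c), this gives:

$(*)$ If $\pi_K>\theta_K$, then no element from a proper descendant of $K$ waits strictly above $K$.

**Lemma 5.2.** *If Invariant 5.1 holds, then $B$ is a maximum-weight basis.*

*Proof.* We have $B\cap K\subseteq A_K$ and $y_K(B)\le g_K\le a_K$, so $B$ is independent. The differences $\pi_J-\theta_J$ over the proper ancestors $J$ of $K$ sum to $\theta_K$. Hence every set $X$ satisfies
$$w(X)=\sum_K\Big[\sum_{e\in X\cap K}(w_e-\theta_K)+(\pi_K-\theta_K)\,y_K(X)\Big].$$
If $X$ is independent, then by (a) and Fact 2.1(3) the term of $K$ is at most
$$\sum_{e\in A_K}\max(w_e-\theta_K,0)+(\pi_K-\theta_K)a_K.$$

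The set $B$ attains this bound for every $K$. Its elements in $K$ weigh at least $\theta_K$, and by (c) it contains every element of $A_K$ heavier than $\theta_K$. If $\pi_K>\theta_K$, then $K$ is marked, and $(*)$ gives $y_K(B)=g_K=a_K$. So $B$ is an independent set of maximum weight. It is a basis because all weights are positive. ∎

### 5.2 Implementing Decrement

During an update, one unit of load may be missing along a path. Let $J$ be a piece, and let $D$ be $\top$ or a marked ancestor of $J$ with $\pi_D=\pi_J$. We say that there is a *vacancy from $J$ to $D$* if Invariant 5.1 holds after adding one to the load of each piece on the path from $J$, inclusive, to $D$, exclusive.

> **Decrement($e,w$)**, where $e$ lies in the piece $K$
>
> 1. If $e$ is offered, let $D$ be its destination and withdraw that destination. Set $w_e\gets w$. If $e\notin A_K$, stop.
> 2. Replace $e$ in the local basis by a heaviest $z$ that extends $(A_K-e,a_K)$, counting placeholders at weight $\pi_K-\frac12$. Possibly $z=e$.
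> 3. If $e$ was not offered, stop. If $z$ is real and $w_z\ge\theta_K$, give it destination $D$ and stop.
> 4. If $z$ is a placeholder, call Fill($K,D$). Otherwise call Fill($\mathrm{parent}(K),D$).

**Lemma 5.3.** *Decrement either restores Invariant 5.1 or calls Fill($J,D$) with a vacancy from $J$ to $D$.*

*Proof.* Weights are integers. So by the single-exchange criterion, the local basis is optimal for placeholder weight $\pi_K-\frac12$ if and only if (a) holds and $K$ has no substitute. Integrality also shows that the element $z$ of Step 2 is a heaviest choice for placeholder weight $\pi_K$.

By Fact 2.1(1), Steps 1 and 2 therefore preserve (a), and they create no substitute if there was none. When $e\notin A_K$ this is immediate, since only an element outside the basis becomes lighter.

Now let $e\in A_K$ have old weight $w'$. By (a), the weight of $z$ is at most $w'$, counting placeholders at $\pi_K$. If $e$ was not offered, then $w'<\theta_K\le\pi_K$. So $z$ is real and not offered, and no load changes.

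Suppose that $e$ was offered. If $D\ne\top$, then (c) gives $w'=\theta_K=\pi_D$. There are three cases.

- If $z$ is real and offered, all loads are unchanged. When $D\ne\top$ we have $\theta_K\le w_z\le w'=\theta_K$, so (c) holds for $z$.
- If $z$ is real and not offered, then $\theta_K>0$, so $K$ has a parent. The pieces strictly between $K$ and $D$ lose one unit of load. This is a vacancy from the parent to $D$.
- If $z$ is a placeholder, the same loads decrease and $a_K$ increases by one. When $D\ne\top$ we have $\theta_K\le\pi_K\le w'=\theta_K$, so $\pi_K=\pi_D$. This is a vacancy from $K$ to $D$. ∎

> **Fill($J,D$).** Repeat:
>
> 1. Replace $J$ by its lowest marked ancestor, or by $\top$ if there is none. If $J=D$, stop.
> 2. If some element waits at $J$, change its destination to $D$ and stop.
> 3. If $J$ has a substitute, use it, give it destination $D$, and stop.
> 4. If $\pi_J=\theta_J$, unmark $J$. Otherwise call Lower($J$).

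The *group* of a marked piece $J$ consists of the pieces whose lowest marked ancestor is $J$. By (b), they all have price $\pi_J$.

> **Lower($J$)**
>
> 1. Let $Z$ be the group of $J$ and let $t=\pi_J$. Set all prices in $Z$ to $t-1$. For each piece $C$ with parent in $Z$, the elements of weight $t-1$ in $A_C$ become offered. Call them *pending* until they receive a destination.
> 2. For each $K\in Z\setminus\{J\}$, bottom-up:
>    - Let as many as possible of the pending elements below $K$ pass through $K$, subject to $g_K\le a_K$. The others wait at $K$.
>    - While $g_K<a_K$ and $K$ has a substitute, use it and make it pending.
>    - Mark $K$ if $g_K=a_K$.
> 3. Let all remaining pending elements wait at $J$.

An element that passes through $K$ remains pending and counts towards $g_K$.

**Lemma 5.4.** *Given a vacancy from $J$ to $D$, Fill($J,D$) terminates and restores Invariant 5.1. It removes no element from $B$.*

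*Proof.* Step 1 of Fill skips only unmarked pieces, whose loads are allowed to fall. So it preserves the vacancy, and if $J=D$ the invariant holds.

Step 2 adds one to exactly the loads on the vacant path. Step 3 decreases $a_J$ by one and adds one to the other loads on that path. It preserves (a) because it exchanges equal weights, and the substitute is offered because $\pi_J\ge\theta_J$. In both steps the chosen element weighs $\pi_J$. If $D\neq\top$, then $\pi_J=\theta_J=\pi_D$, so (c) holds.

In Step 4, no element waits at $J$ and $J$ has no substitute. If $\pi_J=\theta_J$, unmarking $J$ therefore preserves the vacancy. Otherwise $\pi_J>\theta_J$, which forces $D=\top$. We check that Lower($J$) also preserves the vacancy.

*Condition (a).* Before the call, no piece of $Z$ has a substitute. Thus a real element that can replace a placeholder weighs at most $t-1$. By (a), a real element that a placeholder can replace weighs at least $t$. So the local bases remain optimal at price $t-1$, and using substitutes keeps them optimal.

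*Condition (b).* We have $t-1\ge\theta_J$. Every other piece of $Z$ still has the same price as its parent. A piece outside $Z$ with parent in $Z$ is marked, so its price may exceed its parent's. Step 2 of Lower leaves each $K\in Z\setminus\{J\}$ either marked with $g_K=a_K$, or unmarked with $g_K<a_K$ and no substitute. No other load changes, including that of $J$.

*Condition (c).* Before the call, no element waits in $Z$. By $(*)$, no element from below $J$ waits above $J$. Hence the two prices in (c) are unchanged for every element that was already waiting. Each pending element weighs $t-1$ and belongs to a piece whose parent now has price $t-1$. It ends up waiting at a marked piece of $Z$, as required.

Each iteration that does not stop unmarks a piece or lowers a price. Marks are created only when prices are lowered, and prices stay non-negative, so the loop terminates. No step changes a destination that equals $\top$. ∎

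### 5.3 Initialization and running time

**Initialization.** First give every element weight $k$. Let $A_K$ be a maximal independent set of real elements of $\mathcal M_K$, and complete it to a basis with placeholders. No real element can replace a placeholder. So (a) holds for every price at most $k$, and there are no substitutes.

Make all elements of the sets $A_K$ pending, and process the pieces bottom-up. At $K$, let as many pending elements from below pass as $a_K$ allows, and let the others wait there. Mark $K$ if $g_K=a_K$. The elements still pending at the end get destination $\top$.

Give price $k$ to the pieces with a marked ancestor, and price $0$ to the rest. Invariant 5.1 now holds. At most $n$ calls to Decrement then set the true initial weights.

**Local operations.** Each piece has a slack tree that counts its placeholders at the port. The out-keys are the weights of the real elements outside $A_K$. To find $z$ in Decrement, remove $e$, call MaxFree(), and test whether the port is free. To find a substitute, remove one placeholder temporarily and call MaxFree(). Each takes $O(\lambda(s))$ time. Prices are not stored in the slack trees.

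**Destinations.** For each $K$ and each weight, keep a list of the elements of $A_K\setminus B$ with that weight, together with its length. Also keep $|B\cap K|$. The waiting elements of $K$ are exactly those in the list for weight $\theta_K$.

The invariant is unaffected by permuting the destinations of these elements. So we store only *tickets* $(K,J,c)$, each saying that $c\ge1$ of them wait at $J$. Each ticket is linked into a list at $K$ and a list at $J$, and several tickets may name the same pair.

When a waiting element of $K$ is decremented, it takes its destination from any ticket of $K$. When Fill needs an element waiting at $J$, it takes one unit from any ticket at $J$. If $D=\top$, it moves any element of the corresponding list into $B$. Otherwise it creates a new ticket with destination $D$. All these steps take constant time.

**Implementing Lower.** Let $C$ be a piece that lies in $Z$ or has its parent in $Z$. As shown in Lemma 5.4, nothing from below $J$ waits in or above $Z$ before the call, so $g_C=y_C(B)$. We compute these loads bottom-up from
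$$g_K=\sum_{C\text{ child of }K}\big(g_C+|B\cap C|\big)\qquad(K\in Z),$$
using $g_C=a_C$ for the children outside $Z$, which are marked.

Pending elements travel as lists of records (piece, multiplicity), each list with its total multiplicity. We create one record for each piece with parent in $Z$, and one for each substitute used. Lists are concatenated in constant time. The elements that must wait at $K$ are taken from the front of the list, by turning records into tickets and splitting at most one record. Thus Lower costs $O(\lambda(s))$ per piece of $Z$ and per substitute used.

**Lowest marked ancestors.** Each piece points to a record for its group, and the pieces without a marked ancestor form the group of $\top$. So Step 1 of Fill takes constant time. Unmarking merges two groups, and we relabel the smaller one. Lower replaces the single group $Z$ by new groups in $O(|Z|)$ time. While the price of a piece is unchanged its group only grows, so it is relabeled $O(\log n)$ times per price. The total is $O(mk\log n)$.

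**Proof of Theorem 1.1.** Lemmas 5.2–5.4 give correctness. They also show that only the decremented element can leave $B$, so Freeze is respected and there is at most one exchange per operation.

Each price drops at most $k$ times. So the sets $Z$ have total size at most $mk$, and at most $m(k+1)$ marks are ever created. Including initialization, Fill therefore makes $O(n+Q+mk)$ iterations.

Using a substitute adds a real element to a local basis, and a real element leaves its local basis only when it is itself decremented. Hence $O(n+Q)$ substitutes are used. By (1), the total time is
$$O\big((n+Q+mk)\lambda(s)+mk\log n\big)=O\big((n+Q)\lambda(k)\big).\qquad∎$$

## 6 Lower bounds

Let $T$ be the complete $\beta$-ary tree of depth $d$, and let $p=1/(16d)$. Some non-root nodes of $T$ will be *red*. A *query* asks whether a given leaf has a red ancestor.

### 6.1 A chronogram lemma

Our reductions rely on the order in which colors are set. We therefore prove the form of the argument of [AHR98] that we need.

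Run a random *history* of operations, with finitely many outcomes, on a deterministic data structure. Suppose that the history determines the red nodes and has these properties:

- For each $i\in\{1,\dots,d\}$, it splits into an *old part* followed by a *recent part*. Conditioned on the old part, the nodes of depth $i$ are red independently with probability $p$.
- A deterministic procedure, given only a leaf and access to the final memory, answers the query for that leaf.

Let $W_i(h)$ be the set of cells written in the recent part of the history $h$ for depth $i$. For a parameter $\tau\ge1$, call $h$ *$i$-cheap* if $|W_i(h)|\le\tau\beta^i$.

**Lemma 6.1.** *If $\beta\ge10^6\tau\omega d^2$, then the expected number of cells probed for an independent, uniformly random leaf is at least*
$$\sum_{i=1}^d\Big(\Pr[h\text{ is }i\text{-cheap}]-\tfrac14\Big).$$

*Proof.* Fix $i$. A *fingerprint* is a set of at most $140d\tau\beta^{i-1}$ cells together with contents for them. An old part and a fingerprint define a *family*: the $i$-cheap histories with this old part whose final memory agrees with the fingerprint.

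Choose *representatives* of each family greedily. Start with the set $U$ of all nodes of depth $i$. While $|U|>\beta^i/8$ and some member of the family makes at least $p|U|/2$ nodes of $U$ red, choose that member and remove those nodes from $U$. This chooses at most $\lceil(2/p)\ln8\rceil\le68d$ representatives. Call the family *bad* if the process ends with $|U|>\beta^i/8$.

Condition on the old part. Every member of a bad family makes fewer than $p|U|/2$ nodes of its final set $U$ red. By the Chernoff bound, $h$ lies in a given bad family with probability at most $\exp(-\beta^i/(1024d))$. There are at most $2^{3\omega\cdot140d\tau\beta^{i-1}}$ fingerprints. By a union bound and the assumption on $\beta$, the probability that $h$ lies in any bad family is at most $1/16$.

For each history $h$ we now define sets of cells $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_d$. If $h$ is not $i$-cheap, let $D_i=D_{i-1}$. Otherwise take the family given by the old part of $h$ and its final contents on $D_{i-1}$. Obtain $D_i$ by adding $W_i(h)$ and the sets $W_i(h')$ of all representatives $h'$ of this family. This adds at most $70d\tau\beta^i$ cells. By induction $|D_i|\le140d\tau\beta^i$, so each fingerprint used has an admissible size.

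Let $q$ be the random leaf. Consider the event that $h$ is $i$-cheap, its family is not bad, $q$ has no red ancestor under $h$, and the ancestor of $q$ at depth $i$ is outside the final set $U$. Its probability is at least
$$\Pr[h\text{ is }i\text{-cheap}]-\tfrac1{16}-pd-\tfrac18=\Pr[h\text{ is }i\text{-cheap}]-\tfrac14.$$

In this event some representative $h'$ gives $q$ a red ancestor, so the answers for $h$ and $h'$ differ. The procedure run after $h$ must then probe a cell on which their final memories differ. That cell lies in $W_i(h)\cup W_i(h')$, since the old parts agree. It lies outside $D_{i-1}$, since the fingerprints agree. So it lies in $D_i\setminus D_{i-1}$. These sets are disjoint, and summing over $i$ proves the lemma. ∎

### 6.2 Encoding colors in a laminar matroid

**Token encoding.** Give each non-root node $v$ of $T$ a capacity equal to the number of nodes in its subtree in $T$, and leave the root unconstrained. Each non-root node $v$ owns one element, its *token*. The token is attached to $v$ if $v$ is red, and to the parent of $v$ otherwise.

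The subtree of $v$ contains the tokens of all proper descendants of $v$, and it contains the token of $v$ exactly when $v$ is red. So the tokens are independent, and the tight nodes of $T$ are the red ones. One more element can be added at a leaf $q$ if and only if $q$ has no red ancestor.

**Weight encoding.** Attach an element $e_q$ to each leaf $q$ of $T$, and an element $z_v$ to each non-root node $v$. Give each node of $T$ a capacity equal to the number of leaves of $T$ in its subtree. The set $E$ of all elements $e_q$ is a basis, and every node of $T$ is tight.

The element $z_v$ can replace exactly those $e_q$ with $q$ below $v$. So $E$ is the unique maximum-weight basis when $z_v$ is strictly lighter than $e_q$ for all such pairs. It is not optimal if $z_v$ is strictly heavier for one such pair.

### 6.3 Proof of Theorem 1.4

Let $c\ge1$ be a sufficiently large absolute constant. Put $\tau=8c\omega^2$ and $\beta=\lceil10^6\tau\omega^3\rceil$. Let $N=k$ in part 1, and $N=n$ in parts 2 and 3. Take the largest $d$ with $8d\beta^d\le N$.

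Then $d\le\omega$, so Lemma 6.1 applies. Moreover $d+1=\Omega(\lambda(N))$, since $\beta=O(\omega^5)$. It suffices to show that the cost $t$ is $\Omega(d)$, and we may assume $1\le t\le d$.

**Worst-case bounds (part 3).** Draw the colors at depth $d$, then at depth $d-1$, and so on.

For the incremental oracle, use the token encoding. The ground set has one element for each of the two positions of each token, and one further element at each leaf. Drawing a color is one Insert, and a query is one Test.

For the maximum-weight oracle, use the weight encoding with $w_{e_q}=4$ and $w_{z_v}=3$. If $v$ is not red, decrement $z_v$ to $1$. A query decrements $e_q$ to $2$ and checks whether the basis changes.

In both cases, let the recent part for depth $i$ begin with the draws at depth $i$. It writes at most $2t\beta^i$ cells, so every history is $i$-cheap. Lemma 6.1 gives $t\ge3d/4$.

**The schedule for the amortized bounds.** Initially no node is red. There are $R=2\beta^d$ rounds. In each round, for each depth $i$, we *redraw* the next node of depth $i$ in a fixed cyclic order, making it red with probability $p$. The round ends with $d$ queries at independent, uniformly random leaves.

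For part 2, use the token encoding. A redraw moves at most one token. A query inserts an element, checks whether the basis grows, and deletes the element again.

**Simulating the schedule by decrements (part 1).** Use the weight encoding, with each $e_q$ initially of weight $k$. Number the queries $1,2,\dots$ and put $\ell_j=k-2j$. We keep each $z_v$ strictly lighter than all $e_q$ below $v$. Just before query $j$, we also maintain:

- If $v$ is red, then $w_{z_v}\ge\ell_j+1$.
- If $v$ is not red, then $w_{z_v}=\ell_{j'}+1$, where $j'>j$ is the first query after the next redraw of $v$.

To define $j'$, imagine that the schedule continues beyond round $R$. Then $j'\le3d\beta^d+1$, so all weights lie in $\{1,\dots,k\}$. Initially $w_{z_v}=\ell_{j'}+1$, where $j'$ is the first query after the first redraw of $v$.

When $v$ is redrawn just before query $j$, we have $w_{z_v}\ge\ell_j+1$ whatever its previous color. If $v$ becomes red, we do nothing. Otherwise we decrement $z_v$ to the required value.

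For query $j$ at the leaf $q$, call Decrement($e_q,\ell_j$). The elements $z_v$ of the red ancestors of $q$ are now heavier than $e_q$, and those of its other ancestors are lighter. So the basis changes if and only if $q$ has a red ancestor.

Afterwards, decrement $z_v$ to $\ell_j-1=\ell_{j+1}+1$ for every red ancestor $v$ of $q$. This restores all the conditions. The expected number of these extra operations is at most $pd=1/16$.

**Counting probes.** In both simulations, a query is answered by a single operation whose arguments depend only on the leaf and the position in the schedule. Each simulation uses a tree of size $O(\beta^d)$ and makes $O(dR)$ operations in expectation.

To reach size $n$, place $\Theta(n/\beta^d)$ copies under an unconstrained root and run the schedule on one copy after another. Averaged over the copies, the expected cost per copy is at most $ctdR$. For a Las Vegas data structure, fix its random bits so that this bound still holds.

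Consider a query in a round $r>R/2$, and let the history be everything before that query. For depth $i$, let the recent part begin with round $r-\beta^i+1$ of the same copy. Every node of depth $i$ is redrawn in this part, so the hypotheses of Lemma 6.1 hold.

Each write belongs to such a recent part for at most $\beta^i$ values of $r$. Averaged over these queries, the expected size of $W_i$ is therefore at most
$$\frac{ctdR\cdot\beta^i}{R/2}=2ctd\,\beta^i\le\frac{\tau\beta^i}{4}.$$
By Markov's inequality, the history is $i$-cheap with average probability at least $3/4$. By Lemma 6.1, these queries probe at least $d/2$ cells on average. There are $dR/2$ of them per copy, so $ctdR\ge d^2R/4$. Hence $t\ge d/(4c)$. ∎
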